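\documentclass[12pt,leqno,oneside]{amsart}
\usepackage{mathrsfs}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[width=6.5in,height=8.8in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}^m}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pn}{\mathcal{P}_n}
\newcommand{\Z}{\mathcal{Z}_n^{\Phi}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Li}{Li}

\title[Convex weights and random zeros beyond the bulk]{Convex weights: regularity of the droplet and asymptotic normality of random zeros\\ beyond the bulk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
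We study Gaussian random polynomials on $\C$ associated with the measures $e^{-2n\varphi}dV$, where $\varphi$ is smooth, tends to infinity and has positive definite real Hessian. For $m\geq2$ we prove a central limit theorem for every non-trivial smooth, compactly supported linear statistic of the zeros, with no restriction to the bulk. We also find the leading term of the variance, which has order $n^{1-m}$ outside the bulk and $n^{-m}$ inside. For $m=1$ normality can fail outside the bulk. The proof rests on two results about such weights, valid in every dimension: the droplet is a smoothly bounded ball whose complement is foliated by holomorphic discs, and the Bergman kernel has Szeg\H{o} type asymptotics on that complement.
\end{abstract}

\maketitle

\section{Introduction}

Let $\varphi:\C\to\R$ be a \textit{strongly convex weight}, by which we mean a $\mathscr{C}^\infty$ function with
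\begin{equation}\label{convex}
\Hess\varphi(x)>0\ \text{ for all } x\in\C,\qquad \varphi(x)\to+\infty\ \text{ as } |x|\to\infty,
\end{equation}
where $\Hess$ is the real Hessian. Such a function grows at least linearly. Hence, with $dV_m$ the Lebesgue measure,
$$\|f\|^2:=\int_{\C}|f|^2e^{-2n\varphi}dV_m$$
is finite on the space $\pn$ of polynomials of degree at most $n$. Given an orthonormal basis $\{P^n_j\}$ and independent standard complex Gaussians $c_j$, we form the \textit{Gaussian random polynomial} $f_n=\sum_jc_jP_j^n$. Its zeros are governed by the \textit{equilibrium potential} and the \textit{droplet}
$$\varphi^e:=\sup\{v\in\mathcal{L}(\C):v\leq\varphi\},\qquad D:=\{\varphi^e=\varphi\},$$
where $\mathcal{L}(\C)$ is the Lelong class. For our weights the \textit{bulk} is the interior of $D$. We write $\Omega:=\C\setminus D$. We use $dd^c=\frac i\pi\partial\overline\partial$ and define $\det(dd^c\varphi)$ by $(dd^c\varphi)^m/m!=\det(dd^c\varphi)\,dV_m$.

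By a \textit{test form} we mean a compactly supported real $(m-1,m-1)$ form $\Phi$ with $\mathscr{C}^2$ coefficients, and we always write $dd^c\Phi=\psi\,dV_m$. The corresponding \textit{linear statistic} is
$$\Z:=\langle[Z_{f_n}],\Phi\rangle=\int_{\C}\log|f_n|\,\psi\,dV_m.$$

Sodin and Tsirelson \cite{ST} proved asymptotic normality of linear statistics for the invariant models in dimension one, and Shiffman and Zelditch \cite{SZ2} proved it for powers of a positive line bundle. Bayraktar \cite{Bay} treated weighted polynomials, including non-convex and varying weights, when $\Phi$ is supported in the bulk. Later work covers sequences of positive line bundles \cite{BG} and common zeros of several sections \cite{Guo}. These results all use the near independence of the values at points whose distance is large compared with the microscopic scale $n^{-1/2}$. That property is lost in $\Omega$. Yet for $m\geq2$ the zero divisor is unbounded, and a positive proportion of it lies in $\Omega$. We remove the bulk hypothesis for all strongly convex weights.

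\begin{thm}\label{CLT}
Let $m\geq2$, let $\varphi$ be a strongly convex weight and let $\Phi$ be any test form with $dd^c\Phi\not\equiv0$. Then
$$\frac{\Z-\E\Z}{\sqrt{\Var[\Z]}}$$
converges in distribution to $\mathcal{N}(0,1)$. Moreover:
\begin{itemize}
\item[(1)] If $\psi\not\equiv0$ on $\Omega$, then $n^{m-1}\Var[\Z]\to\sigma_\Omega^2(\psi)>0$, where $\sigma^2_\Omega$ is given by (\ref{sigma}).
\item[(2)] If $\psi\equiv0$ on $\Omega$, then, with $\Li_k(t)=\sum_{q\geq1}t^q/q^k$,
$$n^m\Var[\Z]\to\frac{\Li_{m+2}(1)}4\int_D\frac{\psi^2}{\det(dd^c\varphi)}\,dV_m>0.$$
\end{itemize}
\end{thm}

The constant in (2) is the one known from \cite{ST,SZ2}. Part (1) says that the region outside the bulk, whenever it is tested, produces the dominant fluctuations. The hypothesis $m\geq2$ cannot be dropped.

\begin{thm}\label{one}
Let $m=1$, let $\varphi$ be a strongly convex weight and let $\Phi$ be a test function. Let $z$ be a conformal map of $\{|\zeta|>1\}$ onto $\Omega$ fixing $\infty$. Then $\Z-\E\Z$ converges in distribution, with convergence of the variance, to $Y-\E Y$, where
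$$Y=\int_{|\zeta|>1}\log\Big|\sum_{j\geq0}c_j\zeta^{-j}\Big|\,\psi(z(\zeta))\,|z'(\zeta)|^2dV_1(\zeta).$$
If $\psi|_\Omega$ is not identically zero and does not change sign, then $Y$ is neither Gaussian nor constant.
\end{thm}

We include this for contrast. The same random series is known to describe outliers of other planar ensembles \cite{BGNW}.

The first obstacle to Theorem \ref{CLT} is that $\Omega$ is defined by a free boundary problem for the homogeneous complex Monge--Amp\`ere equation. For general smooth weights $\varphi^e$ is $\mathscr{C}^{1,1}$ \cite{Ber}, but already in the plane the droplet may be disconnected or have singular boundary points. We show that convexity rules this out in every dimension.

\begin{thm}\label{droplet}
Let $\varphi$ be a strongly convex weight on $\C$, $m\geq1$. Then $D$ has $\mathscr{C}^\infty$ boundary and is diffeomorphic to a closed ball. The restriction of $\varphi^e$ to $\overline\Omega$ is $\mathscr{C}^\infty$, and its complex Hessian has rank exactly $m-1$. The set $\overline\Omega$ is smoothly foliated by holomorphic images of $\{|\zeta|\geq1\}$, one for each point of the hyperplane at infinity, and $\varphi^e$ is harmonic on each of them.
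\end{thm}

This is a free boundary counterpart of Lempert's theorem on the exterior of a strongly convex domain \cite{Le1,Le2} (see also \cite{BLM}), where the boundary is prescribed. For $m=1$ it parallels the classical theory of concave obstacles in the plane \cite{LS,KS}. The closest result known to us in higher dimensions is due to Ross and Witt Nystr\"om \cite{RW}. They obtain this kind of regularity for envelopes with a sufficiently small prescribed Lelong number along a submanifold. Theorem \ref{droplet} requires neither smallness nor symmetry. In particular, for strongly convex weights it verifies the smoothness of $\partial D$ that is assumed in Molag's work on the edge \cite{Mo}. Our discs minimize a convex functional, a device familiar from complex interpolation \cite{Se1}. The relation between such discs, Monge--Amp\`ere foliations and symplectic maps comes from \cite{Le1,Se2,Do}, and its combination with a circle action from \cite{RW}.

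The second obstacle is the behavior of the Bergman kernel $K_n$ of $\pn$ in $\Omega$. In Theorem \ref{szego} we prove that, for strongly convex weights,
$$K_n(x,x)=n^{m-\frac12}e^{2n\varphi^e(x)}\big(\mathcal{S}(x)+o(1)\big)\quad\text{locally uniformly in }\Omega,$$
with an explicit $\mathcal{S}>0$, together with the off-diagonal limit. For $m=1$ and real analytic data such asymptotics are due to Hedenmalm and Wennman \cite{HW1,HW2} and to Ameur and Cronvall \cite{AC}. In higher dimensions, the results of this type that we know of use a torus or circle symmetry \cite{SZ1,ZZ} or a quadratic weight \cite{ADM}. As in \cite{Ber,CW}, we combine an upper bound from a limiting Hilbert space with a lower bound from trial polynomials. The limit shows that $f_n$ stays correlated along each leaf and decorrelates across leaves at scale $n^{-1/2}$. Thus $\Omega$ contains about $n^{m-1}$ nearly independent pieces, which explains both Theorem \ref{CLT} and Theorem \ref{one}.

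\section{The equilibrium potential of a convex weight}

We write $x\cdot y=\sum x_jy_j$ and $\nabla=(\partial/\partial x_1,\dots,\partial/\partial x_m)$. Thus $d\varphi=\re(2\nabla\varphi\cdot dx)$ and $2\pi d^c\varphi=\im(2\nabla\varphi\cdot dx)$. Let $\T$ be the unit circle, $\Delta:=\{|\zeta|>1\}$ and $\widehat\Delta:=\Delta\cup\{\infty\}$. Let $H^2$ be the scalar or vector valued Hardy space of $\widehat\Delta$, with the norm of $L^2(\T,d\theta/2\pi)$. A dot above a letter stands for $\zeta\,\partial/\partial\zeta$. Until the last step of this section we assume that
\begin{equation}\label{unif}
c|\xi|^2\leq\Hess\varphi(x)(\xi,\xi)\leq A|\xi|^2\quad\text{for all } x,\xi\in\C
\end{equation}
with constants $A,c>0$.

\begin{lem}\label{discs}
For each $a\in\C$ there is a unique $z_a\in a\zeta+H^2$ such that the function $p_a:=2\nabla\varphi(z_a)$ on $\T$ belongs to $\zeta^{-1}H^2$. The holomorphic extensions $z_a(\zeta)$ and $p_a(\zeta)$ are smooth on $\C\times\overline\Delta$, and
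\begin{equation}\label{equiv}
z_{e^{i\theta}a}(\zeta)=z_a(e^{i\theta}\zeta).
\end{equation}
\end{lem}

\begin{proof}
The functional $h\mapsto\int_\T\varphi(a\zeta+h)\frac{d\theta}{2\pi}$ is continuous and strongly convex on $H^2$. So it has a unique critical point, namely its minimizer. If $\Pi$ is the orthogonal projection onto $H^2$, the critical point equation is
$$N(a,h):=\Pi\,\overline{2\nabla\varphi(a\zeta+h)}=0.$$
This is the stated condition on $p_a$. Uniqueness gives (\ref{equiv}). For $a,b\in\C$,
$$c\|z_a-z_b\|_2^2\leq\re\int_\T(z_a-z_b)\cdot(p_a-p_b)\frac{d\theta}{2\pi}=\re\int_\T\zeta(a-b)\cdot(p_a-p_b)\frac{d\theta}{2\pi}\leq A|a-b|\,\|z_a-z_b\|_2.$$
Taking $b=e^{i\theta}a$ and using (\ref{equiv}), we see that $z_a$ lies in the Sobolev space $W^{1,2}(\T)$.

Put $\mathcal{Y}:=H^2\cap W^{1,2}(\T)$. Composition with a smooth function acts smoothly on $W^{1,2}(\T)$, so $N:\C\times\mathcal{Y}\to\mathcal{Y}$ is smooth. Its derivative in $h$ at the solution is $k\mapsto\Pi(Mk)$, where $M=\Hess\varphi(z_a)\in W^{1,2}$ acts as a real linear map. For $0\leq\tau\leq1$ let $L_\tau k:=\Pi\big((1-\tau)k+\tau Mk\big)$. Positivity of $M$ gives $\|k\|_2\leq C\|L_\tau k\|_2$ on $H^2$. Applying this to $\partial_\theta k$, we get
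$$\|\partial_\theta k\|_2\leq C\|\partial_\theta L_\tau k\|_2+C\|\partial_\theta M\|_2\|k\|_\infty.$$
Since $\|k\|_\infty\leq\epsilon\|\partial_\theta k\|_2+C_\epsilon\|k\|_2$, it follows that $\|k\|_{\mathcal{Y}}\leq C\|L_\tau k\|_{\mathcal{Y}}$ uniformly in $\tau$. By the method of continuity $L_1$ is invertible on $\mathcal{Y}$. The implicit function theorem and uniqueness now show that $a\mapsto z_a$ is smooth into $W^{1,2}(\T)$. Hence
$$F(a):=z_a(1)$$
is smooth. On $\T$ we have $z_a(\zeta)=F(\zeta a)$. So the boundary values, and with them the holomorphic extensions, are jointly smooth.
\end{proof}

Let $S_a$ be the holomorphic function on $\widehat\Delta$ with $\re S_a=\varphi(z_a)$ on $\T$ and $S_a(\infty)\in\R$. It is also jointly smooth up to $\T$. Define
$$\Psi(a):=S_a(\infty),\qquad H(a):=d\Psi(a)\,a,\qquad\alpha:=2\pi d^c\Psi.$$
By (\ref{equiv}) all three are invariant under $a\mapsto e^{i\theta}a$. We denote by $\partial_v$ the derivative in $a$ along a real tangent vector $v\in\C$.

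\begin{lem}\label{ident}
On $\C\times\overline\Delta$ we have
\begin{equation}\label{main}
p\cdot dz=dS+H\frac{d\zeta}\zeta+i\alpha.
\end{equation}
Moreover $\Hess\Psi\geq c$, the map $F$ is a local diffeomorphism with $F^*dd^c\varphi=dd^c\Psi$, and
\begin{equation}\label{pos}
\re(\partial_vz\cdot\partial_vp)>0\quad\text{on }\overline\Delta\cup\{\infty\}\quad\text{for all }v\neq0.
\end{equation}
\end{lem}

\begin{proof}
Write $p_a=b/\zeta+O(\zeta^{-2})$. The function $p\cdot\partial_vz-\partial_vS$ is holomorphic on $\widehat\Delta$, and its real part vanishes on $\T$. Hence it is an imaginary constant, equal to its value $b\cdot v-d\Psi(a)v$ at $\infty$. Therefore $b=2\nabla\Psi(a)$ and the constant is $i\alpha(v)$. For $v=ia$, (\ref{equiv}) gives $\partial_vz=i\dot z$ and $\partial_vS=i\dot S$, while $\alpha(ia)=H$. Thus $p\cdot\dot z-\dot S=H$, which completes the proof of (\ref{main}).

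The function $\re(\partial_vz\cdot\partial_vp)$ is harmonic on $\widehat\Delta$. It equals $\Hess\Psi(v,v)$ at $\infty$ and $\Hess\varphi(\partial_vz,\partial_vz)\geq0$ on $\T$. Hence $\Hess\Psi(v,v)\geq c\|\partial_vz\|_2^2\geq c|v|^2$, and (\ref{pos}) holds on $\widehat\Delta$. Differentiating (\ref{main}) on $\{\zeta=1\}$ and taking imaginary parts gives $F^*dd^c\varphi=dd^c\Psi$. This form is nondegenerate, so $dF$ is invertible. Consequently $\partial_vz\neq0$ on $\T$, and (\ref{pos}) holds there too.
\end{proof}

We record two consequences. Taking $v=ia$ in (\ref{pos}), and taking the exterior derivative of (\ref{main}), we obtain
\begin{equation}\label{beta}
\re\beta_a>0\ \text{ on }\overline\Delta\cup\{\infty\},\quad\text{where }\beta_a:=-\dot z_a\cdot\dot p_a\text{ and }a\neq0,
\end{equation}
\begin{equation}\label{dH}
dH(v)=\partial_vp\cdot\dot z-\dot p\cdot\partial_vz.
\end{equation}

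By invariance $d\Psi(0)=0$. So for $a\ne0$ the function $H(ta)=t\frac d{dt}\Psi(ta)$ increases from $0$ to $\infty$, with positive derivative for $t>0$. Therefore
$$D_0:=\{H\leq1\},\qquad\Sigma:=\{H=1\}$$
are a smooth circled star-shaped ball and its boundary, and $\Sigma/S^1=\mathbb{P}^{m-1}$. On $\Sigma$ we have $\alpha(ia)=1$. Since $d\alpha$ is symplectic on $\C$ and $\iota_{ia}d\alpha=-dH$, the restriction of $d\alpha$ to $\Sigma$ descends to a symplectic form on $\mathbb{P}^{m-1}$. The next result is a precise form of Theorem \ref{droplet}.

\begin{thm}\label{struct}
The map $F$ is a diffeomorphism of $D_0$ onto $D$. The map $\zeta a\mapsto z_a(\zeta)$, for $a\in\Sigma$ and $\zeta\in\overline\Delta$, is a diffeomorphism of $\{H\geq1\}$ onto $\overline\Omega$. On $\Sigma\times\overline\Delta$,
\begin{equation}\label{phie}
\varphi^e(z_a(\zeta))=\log|\zeta|+\re S_a(\zeta),\qquad z^*(2\pi dd^c\varphi^e)=d\alpha.
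\end{equation}
For $a\in\Sigma$, $\zeta\in\T$ and $t\downarrow0$,
\begin{equation}\label{ell}
(\varphi-\varphi^e)(z_a(e^t\zeta))=\ell_a(\zeta)t^2+O(t^3),\qquad\ell_a:=2\sum_{j,k}\varphi_{j\overline k}(z_a)\,\dot z_{a,j}\overline{\dot z_{a,k}}>0.
\end{equation}
\end{thm}

\begin{proof}
\textbf{Step 1: the discs foliate the exterior.} Define $\widehat F:=F$ on $D_0$, and $\widehat F(\zeta a):=z_a(\zeta)$ for $a\in\Sigma$ and $\zeta\in\overline\Delta$. By (\ref{equiv}) this is a well defined continuous map of $\C$. Fix $a\in\Sigma$ and a real $\zeta\geq1$. By (\ref{pos}), $v\mapsto\partial_vz_a(\zeta)$ is a real linear isomorphism. Let $v_*$ satisfy $\partial_{v_*}z=\dot z$. By (\ref{dH}), (\ref{pos}) and (\ref{beta}),
$$dH(v_*)=\re(\partial_{v_*}p\cdot\partial_{v_*}z)+\re\beta_a>0.$$
Thus $\dot z$ is transversal to $\{\partial_vz:v\in T_a\Sigma\}$, and $\widehat F$ is a local diffeomorphism on $\{H\geq1\}$ up to the boundary. For $\zeta=1$ the same inequality says that the discs leave $F(\Sigma)$ on the side that locally corresponds to $H>1$. So $\widehat F$ is also a local homeomorphism at the points of $\Sigma$. It is proper because $\widehat F(y)=y+O(1)$. Hence it is a covering of $\C$, and therefore a homeomorphism.

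\textbf{Step 2: the candidate.} Put $D':=F(D_0)$ and $\Omega':=\C\setminus D'$. Let $u:=\varphi$ on $D'$, and let $u(z_a(\zeta)):=\log|\zeta|+\re S_a(\zeta)$ on $\overline{\Omega'}$. The real part of (\ref{main}) gives $2\nabla u(z_a(\zeta))=p_a(\zeta)$. So the two smooth pieces of $u$ agree to first order on $\partial D'$, and $u$ is $\mathscr{C}^{1,1}$. Also $u=\log|x|+O(1)$ at infinity.

Differentiating the imaginary part of (\ref{main}) gives $z^*(2\pi dd^cu)=d\alpha$. Hence the complex Hessian of $u$ has constant rank $m-1$ on the connected set $\overline{\Omega'}$, and so it has constant signature. On the complex tangent spaces of $\partial D'$ it agrees with the complex Hessian of $\varphi$, which is positive. Thus $u\in\mathcal{L}(\C)$.

\textbf{Step 3: $u<\varphi$ in $\Omega'$.} The function $\varphi-u$ vanishes on $\partial D'$ and tends to $+\infty$. If the claim fails, it has a critical point $x=z_a(\zeta_0)\in\Omega'$, and then $p_a(\zeta_0)=2\nabla\varphi(x)$. Consider
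$$g(\zeta):=\big(z_a(\zeta)-x\big)\cdot\big(p_a(\zeta)-2\nabla\varphi(x)\big).$$
Strict convexity gives $\re g>0$ on $\T$, so $g$ has as many zeros as poles in $\widehat\Delta$. But $g$ has a multiple zero at $\zeta_0$, and its only possible pole is a simple one at $\infty$. This is a contradiction.

\textbf{Step 4: $u=\varphi^e$.} Steps 2 and 3 give $u\leq\varphi^e$. If $v\in\mathcal{L}(\C)$ and $v\leq\varphi$, then $(v-u)\circ z_a$ is subharmonic and bounded above on $\Delta$, with non-positive boundary values. Hence $v\leq u$. So $u=\varphi^e$ and $D=D'$. The function $(\varphi-u)(z_a(e^{t+i\theta}))$ vanishes with its gradient on $t=0$, where its Laplacian in $(t,\theta)$ is $2\ell_a$. This gives (\ref{ell}).

\textbf{Step 5: removal of (\ref{unif}).} Let $\varphi$ satisfy only (\ref{convex}). Choose $R_1\geq1$ with $\varphi\geq\varphi(0)+1$ on $|x|=R_1$. Let $\tilde\varphi$ be any convex function equal to $\varphi$ on $|x|\leq R_1$. Then $\tilde\varphi\geq\varphi(0)+|x|/R_1$ for $|x|\geq R_1$, while $\tilde\varphi^e\leq\max_{|x|\leq1}\varphi+\log^+|x|$. Fix $R>R_1$ such that the first bound exceeds the second for $|x|\geq R-1$.

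Now take $\tilde\varphi=\chi\varphi+M\vartheta(|x|)$. Here $\chi$ is a smooth cut-off equal to $1$ on $|x|\leq2R$. The function $\vartheta$ is smooth and vanishes on $[0,R]$, with $\vartheta''>0$ on $(R,\infty)$ and $\vartheta''=1$ near infinity. For large $M$, the function $\tilde\varphi$ satisfies (\ref{unif}), and it equals $\varphi$ on $|x|\leq R$. By the two bounds, $\varphi$ and $\tilde\varphi$ have the same minorants in $\mathcal{L}(\C)$ and the same droplet, which lies in $|x|<R$. So we may use the discs of $\tilde\varphi$. All the identities above then hold for $\varphi$ when $a$ is near $D_0$, and no other values of $a$ will be used.
\end{proof}

For example, if $\varphi=\frac12(|x|^2-\tau\re\,x\cdot x)$ with $0\leq\tau<1$, then $z_a=a\zeta+\tau\overline a/\zeta$ and $H=(1-\tau^2)|a|^2$. We recover the ellipsoid of \cite{ADM}.

\section{Bergman kernel asymptotics}

From now on $\varphi$ is a strongly convex weight, $r:=m-1$, and $c,C$ are positive constants independent of $n$. We write
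$$K_n(x,y):=\sum_jP_j^n(x)\overline{P_j^n(y)},\qquad\rho_n(x,y):=\frac{K_n(x,y)}{\sqrt{K_n(x,x)K_n(y,y)}},$$
and $B_n(x):=K_n(x,x)e^{-2n\varphi(x)}$. In the bulk we use the known limits (\cite[Theorem 3.9]{Ber}, see also \cite[\S2]{Bay})
\begin{equation}\label{bulk}
n^{-m}B_n(x)\to\det(dd^c\varphi(x)),\qquad\Big|\rho_n\Big(x,x+\frac\xi{\sqrt n}\Big)\Big|^2\to e^{-2\sum\varphi_{j\overline k}(x)\xi_j\overline\xi_k}.
\end{equation}
They hold locally uniformly for $x$ in the interior of $D$ and $\xi\in\C$.

To state the asymptotics in $\Omega$ we need coordinates transversal to the leaves. A \textit{slice} centered at $a\in\Sigma$ is a smooth map $v=(v',v'')\mapsto a(v)\in\Sigma$, defined near $0\in\R^r\times\R^r$, such that $a(0)=a$ and $\alpha$ pulls back to $v'\cdot dv''$. To obtain one, take Darboux coordinates on $\mathbb{P}^r$ and multiply a local section of $\Sigma\to\mathbb{P}^r$ by a suitable phase. For $m=1$ the variable $v$ is absent, and $L^2(\R^0)$ means $\mathbb{C}$.

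Let $\nu:=(d\alpha)^r/r!$ be the Liouville measure on $\mathbb{P}^r$. It equals $dv$ on a slice. Writing $\zeta=e^{t+i\theta}$, Theorem \ref{struct} gives a smooth function $J>0$ with
$$dV_m=d\mu_a\,d\nu\ \text{ on }\overline\Omega,\qquad d\mu_a:=J_a(\zeta)\,dt\,d\theta.$$
The form $2\pi dd^c\varphi$ restricts to $d\alpha$ on $\{t=0\}$, and there it takes the value $2\ell_a$ on $(\partial_t,\partial_\theta)$. Taking its top power gives $J_a=2\ell_a/\big((2\pi)^m\det(dd^c\varphi)\big)$ on $\T$. We define a weight on $\T$ by
\begin{equation}\label{W}
W:=J_a\int_\R e^{-2\ell_as^2}ds=\frac{\sqrt{2\pi\ell_a}}{(2\pi)^m\det(dd^c\varphi(z_a))}.
\end{equation}

Fix a slice, and let $\partial_v$ now denote differentiation along the slice at its center. For $\zeta\in\overline\Delta\cup\{\infty\}$ consider
$$\R^{2r}\to\C/\mathbb{C}\,\zeta^{-1}\dot z_a(\zeta),\qquad v\mapsto\zeta^{-1}\partial_vz.$$
This is an isomorphism by Theorem \ref{struct}; at $\infty$ it is the differential of the chart $v\mapsto[a(v)]$. It induces a complex structure on $\R^{2r}$, whose space $L_\zeta\subset\mathbb{C}^{2r}$ of $(0,1)$ vectors is the kernel of the complexified map. In particular $L_\zeta$ depends holomorphically on $\zeta$. By (\ref{phie}), the symplectic form $dv'\wedge dv''$ is a positive $(1,1)$ form for this structure; at $\infty$ this follows from continuity and nondegeneracy. So $L_\zeta$ is a Lagrangian subspace on which $i(Z'\cdot\overline{Z''}-Z''\cdot\overline{Z'})$ is positive definite. Equivalently,
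$$L_\zeta=\{(\xi,i\Gamma(\zeta)\xi):\xi\in\mathbb{C}^r\},\qquad\Gamma=\Gamma^T,\quad\re\Gamma>0,$$
with $\Gamma$ holomorphic on $\widehat\Delta$ and smooth up to $\T$. For $\xi\in\R^r$ set
$$\gamma_\zeta(\xi):=e^{-\frac12\xi\cdot\Gamma(\zeta)\xi},\qquad\mathcal{A}_{\zeta,\eta}(v):=\int_{\R^r}e^{i\xi\cdot v''}\gamma_\zeta(\xi-v')\overline{\gamma_\eta(\xi)}\,d\xi.$$
The \textit{Szeg\H{o} function} $\Lambda$ of the leaf is an outer function on $\widehat\Delta$ with $|\Lambda|^2=2\pi W\|\gamma_\zeta\|_2^2$ on $\T$. Both $\Lambda$ and $1/\Lambda$ are bounded. Finally put $e_a(\zeta):=\zeta e^{S_a(\zeta)}$, so that $|e_a|=e^{\varphi^e(z_a)}$.

\begin{thm}\label{szego}
Let $\varphi$ be a strongly convex weight, fix a slice centered at $a\in\Sigma$, and write $b=a(v/\sqrt n)$. Then, locally uniformly in $v\in\R^{2r}$ and $\zeta,\eta\in\Delta$,
\begin{equation}\label{off}
\frac{K_n(z_b(\zeta),z_a(\eta))}{n^{m-\frac12}\,e_b(\zeta)^n\,\overline{e_a(\eta)}^{\,n}}\to k_\eta(v,\zeta):=\frac{\zeta\overline\eta}{\zeta\overline\eta-1}\cdot\frac{\mathcal{A}_{\zeta,\eta}(v)}{(2\pi)^r\Lambda(\zeta)\overline{\Lambda(\eta)}}.
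\end{equation}
Moreover, $n^{\frac12-m}K_n(x,x)e^{-2n\varphi^e(x)}$ converges locally uniformly in $\Omega$ to the positive continuous function
$$\mathcal{S}(z_a(\zeta))=\frac{\|\gamma_\zeta\|_2^2}{(2\pi)^r(1-|\zeta|^{-2})|\Lambda(\zeta)|^2}.$$
\end{thm}

For $\varphi=|x|^2/2$ this gives $\mathcal{S}=\pi^{-m}(2\pi)^{-1/2}(1-|x|^{-2})^{-1}$, in agreement with Stirling's formula.

We first describe the limiting Hilbert space. Let $\HH$ consist of those $g\in H^2(L^2(\R^{2r}))$ which satisfy, for each $\zeta\in\Delta$ and in the sense of distributions,
\begin{equation}\label{CR}
\frac{\partial g}{\partial v'}+\Gamma(\zeta)\Big(i\frac{\partial g}{\partial v''}+v'g\Big)=0.
\end{equation}
Its norm is $\|g\|_\HH^2:=\int_0^{2\pi}\int|g(v,e^{i\theta})|^2\,W\,dv\,d\theta$. After a Fourier transform in $v''$, equation (\ref{CR}) reads $\partial\hat g/\partial v'+\Gamma(\zeta)(v'-\xi)\hat g=0$. So $\hat g$ is the product of $\gamma_\zeta(\xi-v')$ and a function of $(\xi,\zeta)$. The latter is holomorphic in $\zeta$, as one sees by integrating in $v'$ against $e^{-|\xi-v'|^2}$. By Plancherel's theorem and the choice of $\Lambda$,
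\begin{equation}\label{U}
\mathcal{U}h(v,\zeta):=\frac1{(2\pi)^{r/2}\Lambda(\zeta)}\int_{\R^r}e^{i\xi\cdot v''}\gamma_\zeta(\xi-v')h(\xi,\zeta)\,d\xi
\end{equation}
is therefore a unitary map of $H^2(L^2(\R^r))$ onto $\HH$. The reproducing kernel of $H^2$ is $\zeta\overline\eta/(\zeta\overline\eta-1)$, and it follows that
\begin{equation}\label{repr}
g(0,\eta)=\langle g,k_\eta\rangle_\HH\quad\text{for all }g\in\HH.
\end{equation}

Next we rescale polynomials. To obtain uniformity in $a$ we let the center move. Fix any sequence $v_n\to0$ and put $a_n(v):=e^{-iv_n'\cdot v''}a(v_n+v)$. These are slices, and they converge to $a(\cdot)$ in $\mathscr{C}^\infty$. For $f\in\pn$ define
$$R_nf(v,\zeta):=n^{-\frac{2m-1}4}f(z_b(\zeta))\,e_b(\zeta)^{-n},\qquad b=a_n(v/\sqrt n).$$
Since $\deg f\leq n$, this function is holomorphic in $\zeta\in\widehat\Delta$. Convergence of such functions will mean locally uniform convergence on $\R^{2r}\times\Delta$.

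Extend $z,p,S$ smoothly across $\T$. Their $\overline\partial_\zeta$ derivatives vanish to infinite order on $\T$, and $R_nf$ is now defined on both sides of $\T$. The maps $(v,t,\theta)\mapsto z_{a_n(v)}(e^{t+i\theta})$ are uniformly bi-Lipschitz coordinates on a fixed neighborhood of the curve $z_a(\T)$. Let $N_{n,T}$ be the tube $\{|v|,|t|\leq T/\sqrt n\}$ in these coordinates. The expansion $\varphi(z)-t-\re S=\ell t^2+O(|t|^3)$ from (\ref{ell}) holds for both signs of $t$. So for fixed $T$, uniformly in $f$,
\begin{equation}\label{tube}
\int_{N_{n,T}}|f|^2e^{-2n\varphi}dV_m=(1+o(1))\int_0^{2\pi}\!\!\int_{|v|,|s|\leq T}\big|R_nf(v,e^{s/\sqrt n+i\theta})\big|^2e^{-2\ell_as^2}J_a\,dv\,ds\,d\theta,
\end{equation}
where $\ell_a$ and $J_a$ are evaluated at $e^{i\theta}$.

\begin{lem}\label{upper}
Let $f_n\in\pn$ have bounded norms. Then $R_nf_n$ has a convergent subsequence. If $R_nf_n\to g$, then $g\in\HH$ and
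$$\|g\|_\HH^2\leq\lim_{T\to\infty}\liminf_{n\to\infty}\int_{N_{n,T}}|f_n|^2e^{-2n\varphi}dV_m.$$
\end{lem}

\begin{proof}
Apply the sub-mean value inequality and Cauchy's estimate to $f(y)e^{-2n\nabla\varphi(x)\cdot(y-x)}$. For $x$ in a fixed compact set this gives
\begin{equation}\label{sub}
\Big(|f|^2+\frac1n|\nabla f-2nf\nabla\varphi|^2\Big)(x)\,e^{-2n\varphi(x)}\leq Cn^m\int_{|y-x|<n^{-1/2}}|f|^2e^{-2n\varphi}dV_m.
\end{equation}
Put $g_n:=R_nf_n$ and
$$\Xi_n(v,\zeta):=n^{-\frac{2m+1}4}\big(\nabla f_n(z_b)-nf_n(z_b)p_b\big)e_b^{-n},\qquad b=a_n(v/\sqrt n).$$
Both are holomorphic on $\widehat\Delta$. A ball of radius $n^{-1/2}$ meets $z_b(\T)$ in a set of length $O(n^{-1/2})$. Integrating (\ref{sub}) over this curve, we see that $g_n(v,\cdot)$ and $\Xi_n(v,\cdot)$ are bounded in $H^2$, uniformly in $n$ and $v$. By (\ref{main}), for each constant vector $Z=(Z',Z'')\in\mathbb{C}^{2r}$,
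\begin{equation}\label{der}
\partial_Zg_n-i(v'\cdot Z'')g_n=\Xi_n\cdot\partial_Zz,\qquad\dot g_n=\sqrt n\;\Xi_n\cdot\dot z.
\end{equation}
Here $\partial_Zz$ is the derivative along the slice $a_n$ at $v/\sqrt n$, extended complex linearly in $Z$. Thus $(g_n)$ is locally bounded and equicontinuous, which proves the first assertion. If $Z\in L_\zeta$, then $\partial_Zz=c_Z\dot z+o(1)$ for a constant $c_Z$. Hence $\Xi_n\cdot\partial_Zz=c_Zn^{-1/2}\dot g_n+o(1)\to0$, and any limit $g$ satisfies (\ref{CR}).

Suppose now that $g_n\to g$, and fix $T$. Note that $g(v,\cdot)\in H^2$ for each $v$. On $N_{n,T}$, the functions $|f_n|e^{-n\varphi}$ and $|\nabla f_n|e^{-n\varphi}$ grow at most polynomially in $n$, by (\ref{sub}). Since $\overline\partial_\zeta z$ and $\overline\partial_\zeta S$ vanish to infinite order on $\T$, we get $\overline\partial_\zeta g_n=O(n^{-\infty})$ there. So the $j$th Fourier coefficient $c_j(v,t)$ of $\theta\mapsto g_n(v,e^{t+i\theta})$ satisfies $\partial_tc_j-jc_j=O(n^{-\infty})$ for $|v|\le T$ and $|t|\leq T/\sqrt n$. Consequently $c_j(v,s/\sqrt n)$ tends to the $j$th coefficient of $g(v,\cdot)$, uniformly for $|v|,|s|\leq T$.

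By (\ref{tube}), the functions $g_n(v,e^{s/\sqrt n+i\theta})$ are bounded in $L^2(\{|v|,|s|\leq T\}\times\T)$. They therefore converge weakly to $g(v,e^{i\theta})$. Apply weak lower semicontinuity in (\ref{tube}), let $T\to\infty$ and use (\ref{W}). This gives the stated inequality, and hence $g\in\HH$.
\end{proof}

Call $g\in\HH$ \textit{attainable} if there are $f_n\in\pn$ with $R_nf_n\to g$ and $\|f_n\|\to\|g\|_\HH$.

\begin{lem}\label{lower}
The attainable functions form a dense linear subspace of $\HH$.
\end{lem}

\begin{proof}
Linearity follows from the parallelogram law and Lemma \ref{upper}, applied to the sum and the difference of two sequences. To produce attainable functions we use polynomials of Faber type. For $b\in D_0$ expand
\begin{equation}\label{faber}
E_b(x,\zeta):=\exp\Big(n\big[p_b(\zeta)\cdot(x-z_b(\zeta))+S_b(\zeta)\big]\Big)=\sum_{k\geq0}Q_{b,k}(x)\zeta^{-k}.
\end{equation}
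The exponent is holomorphic on $\widehat\Delta$ and $p_b(\infty)=0$. So $Q_{b,k}$ is a polynomial of degree at most $k$. Put $\omega(t):=\min(t,t^2)$. For $\zeta\in\T$ and $z=z_b(\zeta)$, convexity gives
\begin{equation}\label{decay}
|E_b(x,\zeta)|e^{-n\varphi(x)}=e^{-n[\varphi(x)-\varphi(z)-d\varphi(z)(x-z)]}\leq e^{-cn\,\omega(|x-z|)}\quad\text{for all }x\in\C.
\end{equation}

Fix $v_0\in\R^{2r}$ and an integer $j\geq0$. With $b=a_n(v_0/\sqrt n)$ let
$$f_n:=\sqrt{2\pi n}\;n^{\frac{2m-1}4}Q_{b,n-j}=n^{\frac{2m-1}4}\sqrt{\frac n{2\pi}}\int_0^{2\pi}E_b(\cdot,e^{i\tau})e^{i(n-j)\tau}d\tau.$$
Let $\delta(x)$ be the distance from $x$ to $z_b(\T)$. By (\ref{decay}),
$$|f_n|^2e^{-2n\varphi}\leq Cn^{m-\frac12}e^{-cn\,\omega(\delta)}.$$
The curve has real codimension $2m-1$. So $\|f_n\|$ is bounded, and the part of $\|f_n\|^2$ coming from outside $N_{n,T}$ tends to $0$ as $n\to\infty$ and then $T\to\infty$.

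Inside the tube we use Laplace's method. Regard $z$, $p$ and $\chi:=S+w$ as functions of the slice variable and of $w=\log\zeta$. Set
$$P=\Big(\frac v{\sqrt n},\,i\theta+\frac s{\sqrt n}\Big),\qquad P_0=\Big(\frac{v_0}{\sqrt n},\,i\theta+\frac{i\sigma}{\sqrt n}\Big),$$
and $\Theta:=p(P_0)\cdot(z(P)-z(P_0))-\chi(P)+\chi(P_0)$. Then
$$R_nf_n(v,e^{s/\sqrt n+i\theta})=\frac1{\sqrt{2\pi}}\int_{|\sigma|\leq\pi\sqrt n}e^{n\Theta}e^{-ij(\theta+\sigma/\sqrt n)}d\sigma.$$
By (\ref{main}), $d\chi=p\cdot dz-i\,v'\cdot dv''$, up to an error vanishing to infinite order on $t=0$. Integrating along the segment from $P_0$ to $P$, we find for bounded $v,s,\sigma$ and $\zeta=e^{i\theta}$ that
$$n\Theta=-\tfrac12\mathcal{Q}_\zeta(v-v_0,s-i\sigma)+\tfrac i2(v'+v_0')\cdot(v''-v_0'')+o(1),$$
where $\mathcal{Q}_\zeta(v,w):=(\partial_vp+w\dot p)\cdot(\partial_vz+w\dot z)$. This is a quadratic polynomial in $w$ with leading coefficient $-\beta_a(\zeta)$. Its coefficients are holomorphic in $\zeta\in\widehat\Delta$.

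For $|v|,|s|\leq T$, (\ref{decay}) gives $|e^{n\Theta}|\leq C_Te^{-c\sigma^2}$, so we may pass to the limit in the integral. By (\ref{beta}) and a shift of contour, the limit does not depend on $s$. Thus, uniformly in $|v|,|s|\leq T$ and $\theta$, the limit is the value at $\zeta=e^{i\theta}$ of
$$g_{v_0,j}(v,\zeta):=\zeta^{-j}e^{\frac i2(v'+v_0')\cdot(v''-v_0'')}\frac1{\sqrt{2\pi}}\int_\R e^{-\frac12\mathcal{Q}_\zeta(v-v_0,-i\sigma)}d\sigma.$$
Taking $s=0$ and using the maximum principle, we get $R_nf_n\to g_{v_0,j}$, uniformly in $\zeta\in\overline\Delta$ for bounded $v$. By Lemma \ref{upper}, $g_{v_0,j}\in\HH$. By (\ref{tube}) and the estimate outside the tube, it is attainable. We note that
\begin{equation}\label{g00}
g_{0,0}(0,\zeta)=\beta_a(\zeta)^{-1/2},\qquad g_{v_0,j}(v,\zeta)=\zeta^{-j}e^{iv_0'\cdot(v''-v_0'')}g_{0,0}(v-v_0,\zeta).
\end{equation}

It remains to show that these functions span a dense subspace. Write $g_{0,0}=\mathcal{U}h_0$. By (\ref{U}) and (\ref{g00}), $g_{v_0,j}=\mathcal{U}(\zeta^{-j}\pi(v_0)h_0)$, where $\pi(v_0)h(\xi):=e^{-i\xi\cdot v_0''}h(\xi-v_0')$. The operators $\pi(v_0)$ form the Schr\"odinger representation on $L^2(\R^r)$, which is irreducible. Hence the closed span of the $\zeta^{-j}\pi(v_0)h_0$ has the form $L^2(\R^r)\otimes\mathcal{M}$, where $\mathcal{M}\subset H^2$ is closed, non-zero and invariant under multiplication by $\zeta^{-1}$.

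By Beurling's theorem $\mathcal{M}=IH^2$ for an inner function $I$. Then $h_0=Ih_1$ with $h_1\in H^2(L^2(\R^r))$. So $\beta_a^{-1/2}=I\cdot\mathcal{U}h_1(0,\cdot)$ belongs to $IH^2$. But $\beta_a^{-1/2}$ is outer by (\ref{beta}). Therefore $I$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{szego}]
Let $\eta_n\to\eta\in\Delta$, and let $k_n\in\pn$ represent the functional $f\mapsto R_nf(0,\eta_n)$. Explicitly, with $x_n=z_{a_n(0)}(\eta_n)$,
$$k_n=n^{-\frac{2m-1}4}\,\overline{e_{a_n(0)}(\eta_n)}^{\,-n}K_n(\cdot,x_n).$$
The norms $\|k_n\|$ are bounded, by the $H^2$ bound in the proof of Lemma \ref{upper}. Along any subsequence with $\|k_n\|\to M$ and $R_nk_n\to g$, that lemma and (\ref{repr}) give $\|g\|_\HH\leq M$ and
$$M^2=\lim R_nk_n(0,\eta_n)=\langle g,k_\eta\rangle_\HH\leq M\|k_\eta\|_\HH.$$
On the other hand, $|h(0,\eta)|\leq M\|h\|_\HH$ for every attainable $h$. So $\|k_\eta\|_\HH\leq M$ by Lemma \ref{lower}. Hence $M=\|k_\eta\|_\HH$ and $g=k_\eta$. We conclude that
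\begin{equation}\label{strong}
R_nk_n\to k_\eta,\qquad\|k_n\|^2\to\|k_\eta\|_\HH^2=k_\eta(0,\eta).
\end{equation}
With $v_n=0$, the first limit is (\ref{off}). The second says that $n^{\frac12-m}K_n(x_n,x_n)e^{-2n\varphi^e(x_n)}\to\mathcal{S}(x)$, where $x=z_a(\eta)$. Every sequence tending to $x$ is of this form for suitable $v_n$ and $\eta_n$. So the convergence is locally uniform and $\mathcal{S}$ is continuous.
\end{proof}

By (\ref{strong}) and Lemma \ref{upper}, the mass of $k_n$ concentrates along the boundary of the leaf:
\begin{equation}\label{tight}
\lim_{T\to\infty}\limsup_{n\to\infty}\int_{\C\setminus N_{n,T}}|k_n|^2e^{-2n\varphi}dV_m=0.
\end{equation}
Since our test forms may cross $\partial D$, we also need estimates that hold up to the edge.

\begin{prop}\label{embed}
Let $X\subset\C$ be compact. For large $n$ and all $f\in\pn$,
\begin{equation}\label{inD}
B_n\geq cn^m\ \text{ on }D,\qquad\int_D\frac{|f(x)|^2}{K_n(x,x)}dV_m\leq Cn^{-m}\|f\|^2.
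\end{equation}
Let $\Omega_1\subset\Omega$ be a Borel union of leaves, and let $U_1$ be the $n^{-1/2}$-neighborhood of the union of their boundary curves. Then
\begin{equation}\label{out}
\int_{X\cap\Omega_1}\frac{|f(x)|^2}{K_n(x,x)}dV_m\leq C_X\,n^{1-m}\int_{U_1}|f|^2e^{-2n\varphi}dV_m.
\end{equation}
\end{prop}

\begin{proof}
\textbf{The droplet.} The second inequality in (\ref{inD}) follows from the first. By (\ref{bulk}) and compactness, it suffices to bound $n^{-m}B_n(x_n)$ from below when $x_n=F(b_n)$ with $b_n\in D_0$ and $b_n\to a\in\Sigma$.

The Fourier transform of $e^{-\beta_a(1)\sigma^2/2}$ has no zeros. So we can choose a Schwartz function $\varrho$ such that $\int e^{-\beta_a(1)\sigma^2/2}\varrho(\sigma)d\sigma\neq0$ and $\hat\varrho(\xi)=\int e^{-i\xi\sigma}\varrho(\sigma)d\sigma$ vanishes for $\xi\geq0$. Put
$$f_n:=\int_\R E_{b_n}(\cdot,e^{i\sigma/\sqrt n})\,e^{i\sqrt nH(b_n)\sigma}\varrho(\sigma)\,d\sigma=\sum_k\hat\varrho\Big(\frac{k-nH(b_n)}{\sqrt n}\Big)Q_{b_n,k}.$$
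Then $\deg f_n\leq nH(b_n)\leq n$, and $\|f_n\|^2\leq Cn^{-m}$ by (\ref{decay}). Using $p\cdot\dot z-\dot S=H$, we find
$$E_{b_n}(x_n,e^{i\tau})\,e^{inH(b_n)\tau}=e^{nS_{b_n}(1)}\exp\big(-\tfrac n2\beta_{b_n}(1)\tau^2+O(n|\tau|^3)\big).$$
By (\ref{decay}), the left side has modulus at most $e^{n\varphi(x_n)}=|e^{nS_{b_n}(1)}|$. Dominated convergence shows that $|f_n(x_n)|e^{-n\varphi(x_n)}$ has a non-zero limit. Since $K_n(x_n,x_n)\geq|f_n(x_n)|^2/\|f_n\|^2$, the bound follows.

\textbf{The exterior.} Take the polynomials of Lemma \ref{lower} with $v_0=0$ and $j=0$. They have bounded norms, and $R_nf_n(0,\cdot)\to\beta_a^{-1/2}$ uniformly on $\overline\Delta$. The center of the slice was allowed to move and $\mathbb{P}^r$ is compact. Therefore
$$K_n(x,x)\geq cn^{m-\frac12}e^{2n\varphi^e(x)}\quad\text{for all }x\in\Omega\text{ and large }n.$$
The function $f(z_a)e_a^{-n}$ is holomorphic on $\widehat\Delta$, so its quadratic means on circles are largest on $\T$. Hence the left side of (\ref{out}) is at most
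$$C_X\,n^{\frac12-m}\iint\big(|f|^2e^{-2n\varphi}\big)(z_a(e^{i\theta}))\,d\theta\,d\nu,$$
where the integral runs over the leaves in $\Omega_1$. Now apply (\ref{sub}). A ball of radius $n^{-1/2}$ meets $\partial D$ in a set of area $O(n^{\frac12-m})$, so we obtain (\ref{out}).
\end{proof}

\section{Asymptotic normality of random zeros}

Let $(X,\mu)$ be a finite measure space, and let $G_n=\sum_jc_jg_j^n$ be finite sums with $\sum_j|g_j^n|^2\equiv1$. Denote the correlation function by $\rho_n(x,y)=\E\,G_n(x)\overline{G_n(y)}$. For a bounded real function $\psi$ put
$$Y_n(\psi):=\int_X\big(\log|G_n|-\E\log|G_n|\big)\psi\,d\mu,\qquad I_{n,q}(\psi):=\iint|\rho_n(x,y)|^{2q}\psi(x)\psi(y)\,d\mu\,d\mu.$$
The criterion of Sodin and Tsirelson \cite{ST} is stated in terms of $\int|\rho_n|\,d\mu$. Proposition \ref{embed} provides $L^2$ bounds instead, so we use the following variant of their diagram argument.

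\begin{thm}\label{crit}
Let $\epsilon_n\to0$. Assume that
\begin{equation}\label{c1}
\int_X\Big|\sum_jt_jg_j^n\Big|^2d\mu\leq C\epsilon_n\sum_j|t_j|^2\quad\text{for all }(t_j),
\end{equation}
and that $\epsilon_n^{-1}I_{n,q}(\psi)\to\tau_q$ for each $q\geq1$. Put $\sigma^2=\sum_q\tau_q/(4q^2)$. Then $\epsilon_n^{-1}\Var[Y_n(\psi)]\to\sigma^2$, and $\epsilon_n^{-1/2}Y_n(\psi)$ converges in distribution to $\mathcal{N}(0,\sigma^2)$.
\end{thm}

\begin{proof}
By (\ref{c1}), the operator $\mathcal{R}_n$ with kernel $\rho_n$ has norm $O(\epsilon_n)$ on $L^2(\mu)$. Taking $t_j=\overline{g_j^n(x)}$ in (\ref{c1}) also gives
\begin{equation}\label{row}
\sup_x\int_X|\rho_n(x,y)|^2d\mu(y)\leq C\epsilon_n.
\end{equation}
Expanding the logarithm in Laguerre polynomials $L_q$, we have
\begin{equation}\label{chaos}
Y_n(\psi)=-\sum_{q\geq1}\frac{Y_{n,q}}{2q},\qquad Y_{n,q}:=\int_XL_q(|G_n|^2)\,\psi\,d\mu,\qquad\E Y_{n,q}^2=I_{n,q}(\psi).
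\end{equation}
Here $L_q(|G_n|^2)$ is a multiple of the Wick power ${:}|G_n|^{2q}{:}$, so $Y_{n,q}$ lies in the Wiener chaos of order $2q$. By (\ref{row}), the terms with $q>Q$ have total variance $O(\epsilon_n/Q)$. This proves convergence of the variance and reduces the theorem to finitely many $q$.

By the fourth moment theorem \cite{NP,PT}, variables in distinct fixed chaoses converge jointly to independent Gaussians if their variances converge and their fourth cumulants tend to zero. So it suffices to show that the fourth cumulant of $Y_{n,q}$ is $O(\epsilon_n^3)$.

By the diagram formula (see \cite{ST}), this cumulant is a finite linear combination of integrals
$$\int_{X^4}\prod_{i\to j}\rho_n(x_i,x_j)\prod_{i=1}^4\psi(x_i)\,d\mu(x_i).$$
They are indexed by connected directed multigraphs on four vertices, without loops, in which each vertex has $q$ incoming and $q$ outgoing edges.

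If $q=1$, the graph is a directed cycle. The integral is then $\operatorname{tr}(\mathcal{R}_n\psi)^4$, which is bounded by $\|\psi\|_\infty^4\|\mathcal{R}_n\|^2\|\mathcal{R}_n\|_{HS}^2=O(\epsilon_n^3)$.

Let $q\geq2$, and let $m_{ij}$ be the number of edges joining $i$ and $j$. Equality of the degrees forces $m_{12}=m_{34}$, $m_{13}=m_{24}$ and $m_{14}=m_{23}$. These three numbers add up to $2q\geq4$, and by connectedness at least two of them are positive. So we may assume $m_{12}\geq2$ and $m_{13}\geq1$. With $\rho_{ij}=\rho_n(x_i,x_j)$, the integrand is then at most
$$C|\rho_{12}|^2|\rho_{34}|^2\big(|\rho_{13}|^2+|\rho_{24}|^2\big).$$
Three applications of (\ref{row}) give $O(\epsilon_n^3)$.
\end{proof}

From now on $G_n(x)=f_n(x)/\sqrt{K_n(x,x)}$, where $f_n$ is the random polynomial, and $\mu=dV_m$. Then
\begin{equation}\label{split}
\Z-\E\Z=Y_n(\psi1_D)+Y_n(\psi1_\Omega).
\end{equation}
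For $a\in\Sigma$ and $\zeta,\eta\in\Delta$ define
$$\lambda(\zeta,\eta):=\frac{(|\zeta|^2-1)(|\eta|^2-1)}{|\zeta\overline\eta-1|^2},\qquad\kappa_a(\zeta,\eta):=\frac{|\mathcal{A}_{\zeta,\eta}(0)|^2}{\|\gamma_\zeta\|_2^2\|\gamma_\eta\|_2^2}=\frac{2^r\sqrt{\det\re\Gamma(\zeta)\,\det\re\Gamma(\eta)}}{\big|\det\big(\Gamma(\zeta)+\overline{\Gamma(\eta)}\big)\big|}.$$
Theorem \ref{szego} gives $|\rho_n(z_a(\zeta),z_a(\eta))|^2\to\lambda\kappa_a$. In particular $\kappa_a\in(0,1]$ does not depend on the slice. With $\psi_a:=\psi\circ z_a$, the limiting variance in Theorem \ref{CLT}(1) is
\begin{equation}\label{sigma}
\sigma_\Omega^2(\psi):=\frac{(2\pi)^{m-1}}4\int_{\mathbb{P}^{m-1}}\iint_{\Delta\times\Delta}\frac{\Li_{m+1}(\lambda\kappa_a)}{\kappa_a}\,\psi_a(\zeta)\psi_a(\eta)\,d\mu_a(\zeta)\,d\mu_a(\eta)\,d\nu.
\end{equation}

\begin{lem}\label{limits}
Let $\psi$ be real and continuous with compact support. For each $q\geq1$,
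\begin{equation}\label{l1}
n^mI_{n,q}(\psi1_D)\to q^{-m}\int_D\frac{\psi^2}{\det(dd^c\varphi)}\,dV_m,
\end{equation}
\begin{equation}\label{l2}
n^rI_{n,q}(\psi1_\Omega)\to\Big(\frac{2\pi}q\Big)^r\int_{\mathbb{P}^r}\iint\lambda^q\kappa_a^{q-1}\psi_a(\zeta)\psi_a(\eta)\,d\mu_a(\zeta)\,d\mu_a(\eta)\,d\nu.
\end{equation}
Moreover, $\sigma_\Omega^2(\psi)>0$ unless $\psi\equiv0$ on $\Omega$.
\end{lem}

\begin{proof}
We have $|\rho_n(x,y)|^2=|f(y)|^2/K_n(y,y)$ for the unit vector $f=K_n(\cdot,x)/\sqrt{K_n(x,x)}$. So by Proposition \ref{embed}, the rescaled inner integrals in $y$ are bounded uniformly in $x$, in both cases. It is therefore enough to find their limits for fixed $x\notin\partial D$.

Let $x$ be an interior point of $D$. The reproducing property gives $\int|\rho_n(x,y)|^2B_n(y)\,dV_m(y)=1$. By (\ref{bulk}), the contribution of the ball $|y-x|\leq T/\sqrt n$ to this integral tends to $1$ as $n\to\infty$ and then $T\to\infty$. Since $B_n\geq cn^m$ on $D$, the rest of $D$ is negligible, and (\ref{bulk}) yields
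$$n^m\int_D|\rho_n(x,y)|^{2q}\psi(y)\,dV_m(y)\to\psi(x)\int_{\C}e^{-2q\sum\varphi_{j\overline k}(x)\xi_j\overline\xi_k}dV_m(\xi)=\frac{\psi(x)}{q^m\det(dd^c\varphi(x))}.$$
This proves (\ref{l1}).

Now let $x=z_a(\eta)\in\Omega$, and take a slice centered at $a$. Let $\Omega_1$ be the union of all leaves other than those of $a(v/\sqrt n)$ with $|v|\leq T$. For large $T$, the corresponding set $U_1$ misses $N_{n,T/2}$. So by (\ref{out}) and (\ref{tight}), the contribution of $\Omega_1$ to $n^r\int|\rho_n(x,y)|^{2q}\psi(y)\,dV_m(y)$ tends to $0$ as $n\to\infty$ and then $T\to\infty$.

On the remaining leaves write $y=z_{a(v/\sqrt n)}(\zeta)$. Then $n^rdV_m(y)=(1+o(1))\,dv\,d\mu_a(\zeta)$ on the support of $\psi$, and $|\rho_n|\leq1$. By Theorem \ref{szego},
$$|\rho_n(x,y)|^2\to\lambda(\zeta,\eta)\,\mathcal{B}(v),\qquad\mathcal{B}(v):=\frac{|\mathcal{A}_{\zeta,\eta}(v)|^2}{\|\gamma_\zeta\|_2^2\|\gamma_\eta\|_2^2}.$$
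Evaluating the Gaussian integral shows that $\mathcal{B}=\kappa_ae^{-Q(v)}$ for a real quadratic form $Q$. By Plancherel's theorem $\int\mathcal{B}\,dv=(2\pi)^r$. Scaling $v$ then gives $\int\mathcal{B}^q\,dv=\kappa_a^{q-1}(2\pi/q)^r$, and (\ref{l2}) follows.

Finally, $\sigma_\Omega^2(\psi)$ is the sum of the limits (\ref{l2}) with weights $1/(4q^2)$. Each of these limits is non-negative by (\ref{chaos}). For $q=1$, the inner double integral equals
$$\sum_{j,k\geq0}\Big|\int_\Delta\zeta^{-j}\,\overline\zeta^{\,-k}(1-|\zeta|^{-2})\,\psi_a\,d\mu_a\Big|^2.$$
By the Stone--Weierstrass theorem this is positive unless $\psi_a\equiv0$. If $\psi\not\equiv0$ on $\Omega$, then $\psi_a\not\equiv0$ for a non-empty open set of leaves.
\end{proof}

\begin{proof}[Proof of Theorem \ref{CLT}]
We apply Theorem \ref{crit} twice: on $X=D$ with $\epsilon_n=n^{-m}$, and on $X=\Omega\cap\operatorname{supp}\psi$ with $\epsilon_n=n^{1-m}$. The second sequence tends to zero because $m\geq2$. Proposition \ref{embed} gives (\ref{c1}), and Lemma \ref{limits} gives the limits $\tau_q$.

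Thus $n^{m/2}Y_n(\psi1_D)$ is asymptotically normal, and its variance tends to the constant in (2). Likewise $n^{(m-1)/2}Y_n(\psi1_\Omega)$ is asymptotically normal, and its variance tends to $\sigma_\Omega^2(\psi)$. If $\psi\not\equiv0$ on $\Omega$, then $\sigma_\Omega^2(\psi)>0$ and the first term of (\ref{split}) is negligible in $L^2$. If $\psi\equiv0$ on $\Omega$, the second term vanishes, and the constant in (2) is positive because $\psi\not\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{one}]
There is a single leaf, and $z=z_a$ for some $a\in\Sigma$. By (\ref{inD}) and (\ref{chaos}), $Y_n(\psi1_D)\to0$ in $L^2$. By (\ref{off}), the covariances of the Gaussian analytic functions $n^{-1/4}\Lambda\,e_a^{-n}f_n(z_a)$ converge locally uniformly to $\zeta\overline\eta/(\zeta\overline\eta-1)$. So these functions converge in law, in the topology of locally uniform convergence on $\Delta$, to $\sum_jc_j\zeta^{-j}$.

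For $\delta>0$, the functional $g\mapsto\int_{|\zeta|>1+\delta}\log|g|\,\psi_a\,d\mu_a$ is continuous at every $g\not\equiv0$. Its expectation converges too, since it depends only on the covariance on the diagonal. The annulus $1<|\zeta|<1+\delta$ contributes variance $O(\delta^2)$, uniformly in $n$ and in the limit. This proves convergence in distribution. By (\ref{l2}) and (\ref{chaos}), the variances converge to $\sigma_\Omega^2(\psi)=\Var[Y]$.

Suppose now that $\psi\geq0$ on $\Omega$ and $M:=\int_\Omega\psi\,dV_1>0$; the other sign is symmetric. By Lemma \ref{limits}, $Y$ is not constant. Put $G:=(1-|\zeta|^{-2})^{1/2}\sum_jc_j\zeta^{-j}$ and $Y_0:=\int\log|G|\,\psi_a\,d\mu_a$. Then $Y_0$ differs from $Y$ by a constant. Jensen's inequality for the convex function $t\mapsto\exp(\frac12e^{2t})$ gives
$$\E\exp\big(\tfrac12e^{2Y_0/M}\big)\leq\frac1M\int_\Delta\E\,e^{|G|^2/2}\,\psi_a\,d\mu_a=2.$$
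For a non-constant Gaussian variable the left side is infinite. Hence $Y$ is not Gaussian.
\end{proof}

\end{document}
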